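# The sample complexity of line search based proximal stochastic gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line searches are added to stochastic gradient methods so that the steplength need not be tuned. We determine what they cost in samples on convex composite problems. Let $L$ be the smoothness constant, $\sigma^2$ the gradient variance and $D$ the initial distance to a solution. With a tuned steplength, accuracy $\epsilon$ requires order $\sigma^2D^2/\epsilon^2$ samples. We prove that backtracking on the current mini batch, as in the Prox-LISA algorithm, requires order $L\sigma^2D^4/\epsilon^3$ samples as soon as the largest trial steplength exceeds $1/L$. No rule for increasing the mini batch and no averaging of the iterates avoids this. If the trial steplength doubles only once every $T\le LD^2/\epsilon$ iterations, the complexity is exactly of order $L\sigma^2D^4/(T\epsilon^3)$. The exponent 3 persists in dimension two with Gaussian noise. It also holds for every stochastic gradient iteration that enforces a sufficient decrease of the true objective, even with exact function values. Finally, we give a line search that avoids both obstructions. It doubles its steplength after every accepted step and has optimal iteration and sample complexity without knowing $L$.

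**Keywords:** Stochastic line search, Stochastic proximal methods, Dynamic sampling, Sample complexity, Lower bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\qquad F(x)=\mathbb E[f(x,\xi)],\tag{1}$$

where each $f(\cdot,\xi)$ is convex and smooth, $R$ is convex, and $F$ is accessed through independent samples of $\xi$. Let $P^*$ be the optimal value. If the smoothness constant $L$ is known, the mini batch proximal gradient method with steplength of order $1/L$ reaches $\mathbb E(P(x)-P^*)\le\epsilon$ with

$$\mathcal O\left(\frac{LD^2}{\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}\right)\tag{2}$$

samples. Acceleration replaces the first term by its square root [11], and no method can improve the second [12].

Since $L$ is seldom known, many methods select the steplength by a line search. They fall into two families.

The first family tests the step on the mini batch that produced the gradient. Vaswani et al. [20] analysed this procedure under interpolation, and Iusem et al. [7] combined it with growing mini batches for variational inequalities. Franchini, Porta, Ruggiero and Trombini [5] introduced Prox-LISA, which enlarges the mini batch through a sample variance test and enlarges the trial steplength at every iteration. They prove an $\mathcal O(1/k)$ rate when the variance decays fast enough (see also [6]) and the largest steplength $\alpha_{max}$ is below the inverse Lipschitz constant of $\nabla F$. Their experiments, however, choose $\alpha_{max}$ without reference to that constant. Wang, Shanbhag and Xie [21] obtain guarantees without knowing $L$ for a method that resets the trial steplength periodically.

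The second family enforces a sufficient decrease of the true objective, either by controlling the relative error of the gradient [1, 2] or by testing separate function estimates [3, 17]. The abstract descent condition of [5] is of this type, with a summable tolerance.

Both families aim to match the tuned method without tuning. Their iteration counts are well understood, but each iteration may use many samples. Ji and Lan [8] recently observed that the optimal sample complexity had not been established for stochastic line searches. The optimal methods that adapt to $L$, such as [8, 10], use other steplength rules. It is known that a steplength correlated with the gradient can bias the limit point at a fixed mini batch size [16, 18], and decreasing steplengths have been proposed as a remedy [9, 16]. These results do not say whether a well chosen growth of the mini batch recovers (2).

**Contributions.** We show that it does not, in either family, and we show how to change the line search so that it does.

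- For the first family we prove the lower bound $\Omega(L\sigma^2D^4/(T\epsilon^3))$, where $T$ is the number of iterations over which the trial steplength doubles (Theorem 1). It holds for every nondecreasing choice of mini batch sizes and every point in the convex hull of the iterates.
- We prove a matching upper bound for every fixed value of $\alpha_{max}L$ (Theorem 2). The complexity of the Prox-LISA line search therefore jumps from $\epsilon^{-2}$ to $\epsilon^{-3}$ when $\alpha_{max}$ crosses $1/L$. The exponent 3 also occurs in dimension two with Gaussian noise (Theorem 3).
- For the second family we prove an $\epsilon^{-3}$ lower bound for all steplengths and all mini batch sizes, and we quantify the effect of a tolerance (Theorem 4).
- We give a line search with freely increasing steplengths that is optimal in both iterations and samples (Theorem 5).

To our knowledge, these are the first lower bounds that separate these methods from (2) by a power of $\epsilon$. The proof of Theorem 1 uses rare informative samples that the method underweights. This device comes from the counterexample to Adam of Reddi, Kale and Kumar [18].

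Section 2 defines the methods and states their complexity. Section 3 presents the optimal line search. All proofs are in the appendices.

## 2 The complexity of a class of line search methods

**Assumption 1.** *The constants $L,\sigma,D$ are positive and problem (1) has the following properties.*

*(i) $R$ is proper, convex and lower semicontinuous, and $x^{(0)}\in\mathrm{dom}(R)$.*

*(ii) Each $f(\cdot,\xi)$ is convex with $L$-Lipschitz gradient, $F$ is finite, and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.*

*(iii) $P$ has a minimizer $x^*$ with $\|x^{(0)}-x^*\|\le D$.*

### 2.1 The algorithms

Iteration $k$ uses a mini batch $\mathcal N_k$ of $N_k$ samples. Let $f_{\mathcal N_k}$ be the average of the corresponding functions, and set

$$g^{(k)}=\nabla f_{\mathcal N_k}(x^{(k)}),\qquad x^{(k)}(\alpha)=\mathrm{prox}_{\alpha R}(x^{(k)}-\alpha g^{(k)}).$$

Fix $c,\beta\in(0,1)$. Given a trial value $\hat\alpha_k$, the steplength $\alpha_k$ is the first $\alpha$ among $\hat\alpha_k,\beta\hat\alpha_k,\beta^2\hat\alpha_k,\dots$ such that

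$$f_{\mathcal N_k}(x^{(k)}(\alpha))\le f_{\mathcal N_k}(x^{(k)})+{g^{(k)}}^T(x^{(k)}(\alpha)-x^{(k)})+\frac{1-c}{\alpha}\|x^{(k)}(\alpha)-x^{(k)}\|^2.\tag{3}$$

Then $x^{(k+1)}=x^{(k)}(\alpha_k)$. For $R=0$, (3) is the Armijo condition with constant $c$. The trial values are

$$\hat\alpha_0=\alpha_{max},\qquad \hat\alpha_k=\min\{\alpha_{max},\omega_k\alpha_{k-1}\},\qquad\omega_k\in[1,\infty],$$

with prescribed factors $\omega_k$. Every $\alpha\le2(1-c)/L$ satisfies (3), so by induction

$$\alpha_k\ge\min\{\alpha_{max},\,2\beta(1-c)/L\}.\tag{4}$$

**Definition 1.** *The rule $\{\omega_k\}$ has doubling time $T\in\mathbb N$ if the product of any $T$ consecutive factors is at least 2. The standard rules with doubling time $T$ are:*

- *the gradual rule, $\omega_k=2^{1/T}$;*
- *the periodic rules, with $\omega_k\ge2$ when $T$ divides $k$ and $\omega_k=1$ otherwise.*

Prox-LISA uses $c=\beta=1/2$ and $\omega_k=2$, so $T=1$. Gradual rules appear in [19, 20] and periodic resets in [21].

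**Assumption 2.** *The mini batches are consecutive segments of an i.i.d. sequence $\xi_1,\xi_2,\dots$, and their sizes are nondecreasing. Each size is fixed before the batch is drawn, and may depend arbitrarily on the past and on the problem. A batch may be discarded and replaced, unless all its gradients at the current iterate coincide.*

Assumption 2 includes prescribed nondecreasing schedules and the sample variance test of Prox-LISA. We work in the online setting, so the mini batch size has no upper limit. A *run with budget $n$* consists of the iterations whose batches lie within $\xi_1,\dots,\xi_n$.

### 2.2 Line search on the current mini batch

**Theorem 1.** *Let $\lambda>1$ and $0<p_0<1-1/\lambda$. There is $c_0>0$, depending only on $c,\beta,\lambda,p_0$, with the following property. For all $L,\sigma,D$ and $0<\epsilon\le c_0\min\{\sigma D,LD^2\}$, there is a problem with $R=0$ that satisfies Assumption 1 and is hard in this sense.*

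*Take any $\alpha_{max}\ge\lambda/(2cL)$, any rule with doubling time $T$, any mini batches satisfying Assumption 2, and any budget*

$$n\le c_0\,\frac{L\sigma^2D^4}{T\epsilon^3}.$$

*Then, with probability at least $p_0$, every point $x$ in the convex hull of the iterates has $P(x)-P^*>\epsilon$.*

In this problem only rare samples point towards the solution. They also point into directions of high curvature, so the line search shortens the step whenever one is present. The common samples point away from the solution and receive long steps. To remove the imbalance, the method must use about $\sigma^2D^2/\epsilon^2$ samples in every doubling time.

The next theorem shows that the bound is attained.

**Theorem 2.** *Let Assumption 1 hold, with the variance bound required only at $x^*$. Let $c=1/2$ and $\kappa=\alpha_{max}L\ge1$. Perform iterations $0,\dots,K$, where $K\ge1$, with $N_k=N$ and no discarded batches. Set*

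$$m=1+\sum_{k=1}^K(1-1/\omega_k),\qquad \bar x^{(K)}=\frac1K\sum_{k=1}^Kx^{(k)}.$$

*Then, with $C$ depending only on $\beta$,*

$$\mathbb E(P(\bar x^{(K)})-P^*)\le C\left(\frac{LD^2}{K}+\kappa^2(\kappa+m)\frac{\sigma^2}{LN}\right).$$

**Corollary 1.** *Fix $c=1/2$, $\beta$ and $\kappa=\alpha_{max}L>1$. Let $\epsilon$ be at most a sufficiently small multiple of $\min\{LD^2,\sigma^2/L\}$, and take a standard rule with $T\le LD^2/\epsilon$. With the best mini batches and the best averaging of the iterates, the worst case number of samples needed for $\mathbb E(P(x)-P^*)\le\epsilon$ is*

$$\Theta\left(\frac{\sigma^2D^2}{\epsilon^2}\cdot\frac{LD^2}{T\epsilon}\right).\tag{5}$$

*The constants depend only on $\beta$ and $\kappa$.*

The lower bound is Theorem 1 with $\lambda=\kappa$ and accuracy $\epsilon/p_0$. For the upper bound, the standard rules have $m\le1+K/T$. It suffices to take $K$ of order $LD^2/\epsilon$ and $N$ of order $(1+K/T)\sigma^2/(L\epsilon)$ in Theorem 2.

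**Remark 1.** The second factor in (5) is the number of doubling times in $LD^2/\epsilon$ iterations. Thus each opportunity to double the steplength costs as many samples as an entire run of the tuned method.

If $\alpha_{max}\le1/L$, no backtracking occurs and the factors $\omega_k$ have no effect. Theorem 2, with $\omega_k=1$ and smoothness constant $1/\alpha_{max}$, then gives $\mathcal O(D^2/(\alpha_{max}\epsilon)+\sigma^2D^2/\epsilon^2)$ samples. Hence $1/L$ is the exact threshold.

The problem in Theorem 1 has large dimension and rare large gradients. For the Prox-LISA rule, neither feature is needed.

**Theorem 3.** *Let $c=1/2$, $\omega_k\ge1/\beta$ and $\alpha_{max}\ge1/(\beta L)$. Let Assumption 2 hold, and let the decision to discard a batch depend on that batch only through the sample variance of its gradients.*

*There is $c_0=c_0(\beta)>0$ such that, for $0<\epsilon\le c_0D^2/\alpha_{max}$, some problem in $\mathbb R^2$ with additive Gaussian gradient noise satisfies Assumption 1 and has the following property. The last iterate $x^{(K)}$ of any run with budget $n\le c_0\sigma^2D^4/(\alpha_{max}\epsilon^3)$ satisfies $\mathbb E(P(x^{(K)})-P^*)>\epsilon$.*

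### 2.3 Sufficient decrease of the true objective

A natural response to Theorem 1 is to test the step on $F$ itself, or on independent samples. Let $R=0$ and consider any iteration

$$x^{(k+1)}=x^{(k)}-\alpha_kg^{(k)},\qquad\alpha_k\ge0,\qquad k=0,\dots,K-1.\tag{6}$$

A rejected step has $\alpha_k=0$. We only require a cumulative decrease, with $c\in(0,1]$ and a total tolerance $H\ge0$:

$$F(x^{(K)})\le F(x^{(0)})-c\sum_{k<K}\alpha_k\min\{\|g^{(k)}\|^2,\|\nabla F(x^{(k)})\|^2\}+H.\tag{7}$$

**Theorem 4.** *Let $0<\epsilon\le LD^2/8$, $n\in\mathbb N$ and $p_0<1$. There are a quadratic problem satisfying Assumption 1 and an event of probability at least $p_0$ on which the following holds, simultaneously for all disjoint mini batches taken from $\xi_1,\dots,\xi_n$ and all steplengths.*

*If (6) and (7) hold, and the convex hull of the iterates contains a point with $P(x)-P^*\le\epsilon$, then*

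$$n\ge\frac{c\,L\sigma^2D^4}{512\,\epsilon^2(4\epsilon+H)}.$$

**Remark 2.** On this event, (7) holds with $H=0$ for the Armijo rule with exact values of $F$ and for exact minimization along $-g^{(k)}$. The same is true when the function values are estimated from further samples within the budget, because such estimates are exact in the construction. All these methods need $\Omega(\epsilon^{-3})$ samples.

**Remark 3.** Suppose that (7) holds only in expectation. The problem in Theorem 4 has $F\ge0$ and $F(x^{(0)})=4\epsilon$. By Markov's inequality, with probability at least $1/2$, (7) then holds with $4\epsilon+H$ doubled.

This covers the exact norm test of [2] with its usual constant steplength, where $H=0$. It also covers condition (9) of [5], where $H=\mathbb E\sum_k\eta_k$. Under that condition, the optimal sample complexity requires a total tolerance of order at least $LD^2$, however small $\epsilon$ is.

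## 3 A line search with optimal sample complexity

Theorems 1 and 4 identify two separate obstructions. The weight of a gradient must not depend on its own noise, and the test must not force a sufficient decrease along the noisy direction. Algorithm 1 avoids both.

Its structure is that of an accelerated method with backtracking and a tolerance in the test [13]. Stochastic versions of such methods appear in [14, 15]. Using a separate batch to choose the steplength was suggested in [20], and our count of rejected trials follows [3].

---

**Algorithm 1** Line search with a resampled update

Given $x^{(0)}\in\mathrm{dom}(R)$ and $\epsilon,\sigma,D>0$, set $\Gamma=D^2/\epsilon$, $\eta=\epsilon/520$, $y=z=x^{(0)}$, $A=0$ and $\alpha=\Gamma$.

WHILE $A<\Gamma$

STEP 1. Let $a>0$ solve $a^2=\alpha(A+a)$. Set $\tau=a/(A+a)$, $x=(1-\tau)y+\tau z$ and $N=\lceil a\sigma^2/\eta\rceil$.

STEP 2. Compute a gradient estimate $g$ at $x$ from $N$ new samples. Set $\bar z=\mathrm{prox}_{aR}(z-ag)$ and $\bar y=(1-\tau)y+\tau\bar z$. Compute a gradient estimate $\bar g$ at $\bar y$ from $N$ new samples.

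STEP 3. IF

$$(\bar g-g)^T(\bar z-z)\le\frac1{4a}\|\bar z-z\|^2+16\eta\tag{8}$$

THEN go to STEP 4. ELSE set $\alpha=\alpha/2$ and go to STEP 1.

STEP 4. Compute a gradient estimate $g'$ at $x$ from $N$ new samples. Set $z=\mathrm{prox}_{aR}(z-ag')$, $y=\bar y$, $A=A+a$ and $\alpha=2\alpha$.

END WHILE

Return $y$.

---

Condition (8) measures the curvature along the trial step. The tested point $\bar y$ becomes the new approximate solution. The point $z$, which accumulates the gradients, is updated with an estimate drawn after the test. We call each execution of STEPS 1–3 a *trial*.

**Theorem 5.** *Let Assumption 1 hold, with convexity and smoothness required only of $F$ and with unbiased sample gradients. Algorithm 1 terminates almost surely, and $\mathbb E(P(y)-P^*)\le\epsilon$. The expected numbers of trials and samples are, respectively,*

$$\mathcal O\left(1+\sqrt{\frac{LD^2}{\epsilon}}\right)\qquad\text{and}\qquad\mathcal O\left(1+\sqrt{\frac{LD^2}{\epsilon}}+\frac{\sigma^2D^2}{\epsilon^2}\right),$$

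*with absolute constants.*

These orders are optimal even when $L$ is known [11, 12]. The algorithm uses no function values and allows an unbounded domain. It does need bounds on $\sigma$ and $D$.

## Conclusions and future works

The usual stochastic line searches lose a factor $LD^2/\epsilon$ in samples on convex problems, and increasing the mini batch cannot recover it. For backtracking on the current mini batch, the loss is proportional to the frequency with which the steplength may double. A curvature test followed by a resampled update removes the loss.

Three questions remain open. Theorems 1 and 3 assume nondecreasing mini batch sizes, and we do not treat sizes that may decrease. The bounds in Corollary 1 do not match in their dependence on $\alpha_{max}L$. We also have no lower bound for accelerated methods that backtrack on the current mini batch. Algorithm 1 has not been tested numerically, and its constants are not optimized.

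## Appendices

## 4 Proofs of theorems for Section 2

We use the following standard facts. Part c is Doob's inequality for the backward martingale $J_t/t$, and part d is due to Davis [4].

**Lemma 1.**

*a. If $z^+=\mathrm{prox}_{aR}(z-ag)$, then for all $u$*

$$g^T(z^+-z)+R(z^+)+\frac{\|z^+-z\|^2}{2a}\le g^T(u-z)+R(u)+\frac{\|u-z\|^2-\|u-z^+\|^2}{2a}.$$

*b. If $f$ is convex with $L$-Lipschitz gradient, then $f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2$.*

*c. If $J_t$ is the sum of the first $t$ terms of an i.i.d. Bernoulli($p$) sequence, then $\mathbb P(\sup_tJ_t/t>y)\le p/y$ for $y>0$.*

*d. Martingale differences $X_k$ satisfy $\mathbb E\max_t|\sum_{k\le t}X_k|\le C\,\mathbb E(\sum_kX_k^2)^{1/2}$ with an absolute constant $C$.*

Theorems 1 and 3 use a smoothed hinge. Let $G=6\epsilon/D$. For $\ell\ge8G/D$, define

$$\phi_\ell(v)=\int_v^\infty\min\{G,\ell(D/2-t)_+\}\,dt.$$

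This function is convex and nonnegative, and it vanishes at $D/2$. Its derivative is $\ell$-Lipschitz with values in $[-G,0]$. It is affine on $(-\infty,D/4]$, and

$$\phi_\ell(v)\ge\frac{GD}4-\frac{G^2}{2\ell}\ge\frac{3GD}{16}>\epsilon\qquad\text{for }v\le D/4.\tag{9}$$

**Proof of Theorem 1.** Here $C$ denotes constants depending only on $c,\beta,\lambda,p_0$. Set $\alpha_c=1/(2cL)$ and note that $\alpha_c\ge2(1-c)/L$.

*The problem.* Choose $\delta\in(0,1/2)$ such that

$$\frac{(1+\delta)^2}{\lambda(1-\delta)}+2\delta\le1-p_0.\tag{10}$$

Define $p$ and $M$ by $pM=G/\delta$ and $pM^2=\delta\sigma^2/2$. For small $c_0$ we have $p<1$ and $L\ge8G/D$.

Write $x=(v,w)\in\mathbb R\times\mathbb R^{d-1}$ and take $x^{(0)}=0$. Let $\xi=(\iota,I)$, where $\iota$ is Bernoulli($p$) and $I$ is independent and uniform on $\{1,\dots,d-1\}$. A sample is *rare* if $\iota=1$. With $w_+$ the componentwise positive part, set

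$$f(x,\xi)=\phi_L(v)+M(p-\iota)v+\frac L2\|w_+\|^2-\iota\frac M{\sqrt\delta}w_I.$$

These functions are convex with $L$-Lipschitz gradient. The gradient variance is at most $pM^2(1+1/\delta)\le\sigma^2$. A minimizer of $F$ has $v=D/2$ and $w_i=pM/(\sqrt\delta L(d-1))$, so its norm is at most $D$ for large $d$.

Since $P(x)-P^*\ge\phi_L(v)$, by (9) it suffices to show that all iterates have $v\le D/4$.

Take $d$ so large that, for every admissible budget, the indices $I_1,\dots,I_n$ are distinct with probability at least $1-\delta$. We work on this event. Let $J$ be the number of rare samples among the first $n$. For a batch of size $N$ containing $j$ rare samples, put

$$W=\frac{j(1+\delta j)}N.$$

The gradient of this batch is $(g_v,\,Lw_+-a)$, where

$$(1-\delta)pM-\frac{jM}N\le g_v\le pM,\qquad a\ge0,\qquad\|a\|^2=\frac{jM^2}{\delta N^2}.\tag{11}$$

The vector $a$ is supported on coordinates not used before, so $w$ vanishes on its support.

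Fix an iterate $x^{(K)}$ of the run such that $v^{(k)}\le D/4$ for all $k<K$. We shall bound $v^{(K)}$.

*Iterations with $j\ge1$.* Suppose that $\alpha>\alpha_c$ is accepted. The decrease of the batch function splits into three parts:

- in the coordinate $v$ it is at most $\alpha g_v^2$, by convexity;
- on the support of $a$ it equals $(\alpha-L\alpha^2/2)\|a\|^2$;
- on the other coordinates it is at most $\frac L2\|w_+\|^2\le c\alpha\|Lw_+\|^2$.

Condition (3) requires a total decrease of at least $c\alpha(g_v^2+\|a\|^2+\|Lw_+\|^2)$. Hence $\frac{L\alpha}2\|a\|^2\le(1-c)(g_v^2+\|a\|^2)$, and therefore

$$\alpha\le\alpha_c\left(1+g_v^2/\|a\|^2\right).\tag{12}$$

This also holds trivially when $\alpha\le\alpha_c$.

The coordinate $v$ increases only if $g_v<0$, in which case $|g_v|\le jM/N$. By (11) and (12),

$$v\text{ increases by at most }\alpha_cMW.\tag{13}$$

In all cases $g_v^2\le(jM/N)^2+(pM)^2$, so (12) also gives $\alpha\|a\|\le\alpha_cM(W/\sqrt\delta+p^2N)$.

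The new value of $w_+$ is $(1-\alpha L)_+w_++\alpha a$. Put $\varrho_k=L\|w^{(k)}_+\|/(pM)$ and $q=1-\beta(1-c)$. By (4), every iteration satisfies

$$\varrho_{k+1}\le q\varrho_k+C\,(W_k/p+pN_k)\,\mathbf 1_{\{j_k\ge1\}},\qquad\varrho_0=0.\tag{14}$$

*Iterations with $j=0$.* Now $g_v\ge(1-\delta)pM\ge pM/2$. Thus $v$ decreases, and $\phi_L$ is affine along the step. Condition (3) therefore holds whenever $\frac{L\alpha}2\|Lw_+\|^2\le(1-c)g_v^2$.

Call iteration $k$ *quiet* if $j_k=0$ and $\varrho_k\le\varrho_*:=\sqrt{c(1-c)\beta/\lambda}$. In a quiet iteration every $\alpha\le\lambda\alpha_c/\beta$ satisfies (3), so

$$\alpha_k\ge\min\{\hat\alpha_k,\lambda\alpha_c\}.\tag{15}$$

Call a quiet iteration *long* if $\alpha_k\ge\lambda\alpha_c$. In a long iteration,

$$v\text{ decreases by at least }\alpha_cM\lambda(1-\delta)p.\tag{16}$$

*Counting the other batches.* Index by $i$ all batches drawn to produce $x^{(K)}$, including the discarded ones. Those that do not give a long iteration are of three kinds.

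First, at most $J$ batches contain a rare sample. By Assumption 2, these include all discarded batches.

Second, consider iterations with $j_k=0$ and $\varrho_k>\varrho_*$. By (14), each of them lowers $\log(1+\varrho_k)$ by at least $\log\frac{1+\varrho_*}{1+q\varrho_*}$. This logarithm increases only when $j_k\ge1$, and then by at most $\log(1+CW_k/p+CpN_k)$. For $t\in(0,1]$ and $y,y'\ge0$,

$$\log(1+y+y')\le ty+\log(1/t)+y'.$$

Taking $t$ to be a small enough constant, the number of these iterations is at most $\frac\delta{\lambda p}\sum_iW_i+C(J+pn)$.

Third, consider quiet iterations that are not long. After a quiet iteration, all iterations are quiet until one uses a rare sample. A stretch of quiet iterations starting at $k=0$ contains only long ones, by (15). There are at most $J$ other maximal stretches. In each of them $\alpha_k\ge\min\{\omega_k\alpha_{k-1},\lambda\alpha_c\}$. By (4) and Definition 1, each contains at most $CT$ iterations that are not long.

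In total, at most $\frac\delta{\lambda p}\sum_iW_i+C(TJ+pn)$ batches fail to give a long iteration. Combining this count with (13) and (16),

$$\frac{v^{(K)}}{\alpha_cM}\le\sum_i\big((1+\delta)W_i-\lambda(1-\delta)p\big)+Cp(TJ+pn).$$

Since $NW=(1+\delta)j+\delta j(j-1)$ and $\delta(1+\delta)\le1$, we obtain

$$\frac{v^{(K)}}{\alpha_cM}\le\sum_i\frac{(1+\delta)^2j_i-\lambda(1-\delta)pN_i}{N_i}+Z.\tag{17}$$

Here $Z=Cp(TJ+pn)+\sum j(j-1)/N$. The last sum runs over all batches within the budget, so $Z$ does not depend on $K$.

*Conclusion.* By Lemma 1c, except with probability at most $(1+\delta)^2/(\lambda(1-\delta))$, all partial sums of the numerators in (17) are nonpositive. The weights $1/N_i$ are positive and nonincreasing. Summation by parts then shows that the sum in (17) is nonpositive for every $K$.

Each size is fixed before its batch is drawn, so $j(j-1)/N$ has conditional expectation at most $p^2N$. Hence $\mathbb EZ\le CTp^2n$. Since $Mp^2=2G^3/(\delta^4\sigma^2)$, Markov's inequality gives

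$$\mathbb P(\alpha_cMZ>D/4)\le C\,\frac{T\epsilon^3n}{L\sigma^2D^4}\le\delta$$

for small $c_0$. By (10), the three favourable events hold together with probability at least $p_0$. On their intersection, (17) gives $v^{(K)}\le D/4$. Induction on $K$ completes the proof. □

**Proof of Theorem 2.** Here $C$ depends only on $\beta$, and sums run over $0\le k\le K$ unless stated otherwise. Write $f_k=f_{\mathcal N_k}$, $r_k=\|x^{(k)}-x^*\|$ and $\Delta_k=x^{(k+1)}-x^{(k)}$. Define

$$e_k=\nabla f_k(x^*)-\nabla F(x^*),\qquad u_k=g^{(k)}-\nabla f_k(x^*),$$

$$B_k(x)=f_k(x)-f_k(x^*)-\nabla f_k(x^*)^T(x-x^*),$$

$$\tilde R(x)=R(x)-R(x^*)+\nabla F(x^*)^T(x-x^*).$$

Both functions are nonnegative, and $\mathbb EB_k(x)+\tilde R(x)=P(x)-P^*$ for fixed $x$. Let

$$Q_k=B_k(x^{(k+1)})+\tilde R(x^{(k+1)})+\frac1{2L}\|u_k\|^2.$$

Condition (3), Lemma 1a with $u=x^*$, and Lemma 1b give

$$r_{k+1}^2+2\alpha_kQ_k\le r_k^2-2\alpha_ke_k^T(x^{(k+1)}-x^*).\tag{18}$$

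Set

$$Y=\max_{0\le t\le K+1}\Big(r_t^2+2\sum_{k<t}\alpha_kQ_k\Big),\qquad V=\alpha_{max}^2\sum_k\|e_k\|^2.$$

By (18), $r_{k+1}\le r_k+2\alpha_{max}\|e_k\|$, and it follows that $\mathbb EY<\infty$. Since $\alpha_k\ge\beta/L$,

$$\sum_kQ_k\le CLY,\qquad\sum_k\alpha_k\|u_k\|^2\le LY.\tag{19}$$

Lemma 1a with $u=x^{(k)}$ gives $\|\Delta_k\|^2/\alpha_k\le\tilde R(x^{(k)})-\tilde R(x^{(k+1)})-(u_k+e_k)^T\Delta_k$. By Young's inequality,

$$\frac{\|\Delta_k\|^2}{\alpha_k}\le2\tilde R(x^{(k)})-2\tilde R(x^{(k+1)})+\alpha_k\|u_k+e_k\|^2.$$

Sum over $k\ge1$ and use (19), together with $\tilde R(x^{(1)})\le Q_0$, $\|\Delta_0\|^2\le4Y$ and $\kappa\ge1$. This yields

$$\sum_k\frac{\|\Delta_k\|^2}{\alpha_k}\le CL(Y+V).\tag{20}$$

We now split the noise term of (18):

$$\alpha_ke_k^T(x^{(k+1)}-x^*)=\hat\alpha_ke_k^T(x^{(k)}-x^*)-(\hat\alpha_k-\alpha_k)e_k^T(x^{(k)}-x^*)+\alpha_ke_k^T\Delta_k.$$

The first terms are martingale differences. By Lemma 1d, their largest absolute partial sum has expectation at most $C\,\mathbb E\sqrt{VY}$.

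For the second terms, we have $\hat\alpha_k-\alpha_{k-1}\le(1-1/\omega_k)\alpha_{max}$. Hence $\sum_k(\hat\alpha_k-\alpha_k)\le m\alpha_{max}$ and $\sum_k(\hat\alpha_k-\alpha_k)^2\le m\alpha_{max}^2$. By Cauchy–Schwarz, their absolute values sum to at most $\sqrt{mVY}$.

By (20), the absolute values of the third terms sum to at most $C\sqrt{\kappa V(Y+V)}$.

Summing (18) therefore gives $\mathbb EY\le D^2+C\,\mathbb E\sqrt{(m+\kappa)V(Y+V)}$. By Young's inequality,

$$\mathbb EY\le2D^2+C(m+\kappa)\,\mathbb EV.\tag{21}$$

Finally, convexity gives $B_k(x^{(k)})\le B_k(x^{(k+1)})+\|u_k\|\|\Delta_k\|$. The batch $\mathcal N_k$ is independent of $x^{(k)}$, so (19) and (20) imply

$$\sum_{k=1}^K\mathbb E(P(x^{(k)})-P^*)\le\mathbb E\sum_k\Big(2Q_k+\frac{\alpha_k}2\|u_k\|^2+\frac{\|\Delta_k\|^2}{2\alpha_k}\Big)\le CL\,\mathbb E(Y+V).$$

The claim follows from (21), the bound $\mathbb EV\le2K\alpha_{max}^2\sigma^2/N$ and Jensen's inequality. □

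**Proof of Theorem 3.** Constants depend only on $\beta$. Let $h=1/(\beta\alpha_{max})\le L$, $x=(v,u)$ and $x^{(0)}=0$. Let $R$ be the indicator function of $\{u\ge0\}$, and let $\xi$ be centred Gaussian with standard deviation $\sigma/2$. For a small constant $\theta\in(0,1)$, set

$$f(x,\xi)=\phi_{1/\alpha_{max}}(v)-\theta\xi v+\frac h2u^2-\xi u.$$

Assumption 1 holds with $x^*=(D/2,0)$. The steplength $1/h=\beta\alpha_{max}$ always satisfies (3). Thus $\hat\alpha_k=\alpha_{max}$ and $\alpha_k\in\{1/h,\alpha_{max}\}$ for all $k$.

Let $e_k$ be the mean of $\xi$ over $\mathcal N_k$, and put $s_k=\sigma/(2\sqrt{N_k})$. Let $\mathcal G_k$ contain the past, together with the size and the sample variance of $\mathcal N_k$. The event $\{k<K\}$ belongs to $\mathcal G_k$. The mean and the sample variance of a Gaussian sample are independent, so on this event $e_k$ is $N(0,s_k^2)$ given $\mathcal G_k$.

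With $U_k=hu^{(k)}$ and $G_k=-\phi_{1/\alpha_{max}}'(v^{(k)})\in[0,G]$, the iteration is

$$v^{(k+1)}=v^{(k)}+\alpha_k(G_k+\theta e_k),\qquad U_{k+1}=\big(U_k+\alpha_kh(e_k-U_k)\big)_+.$$

If $e_k\le0$, then $U_{k+1}=0$. If also $U_k=0$, only $v$ moves and $\alpha_{max}$ is accepted.

Suppose instead that $e_k>0$ and $\alpha_{max}$ is accepted. Then $|U_{k+1}-U_k|\ge|e_k-U_k|$. Moreover, (3) implies $(1-\beta)(u^{(k+1)}-u^{(k)})^2\le\beta(v^{(k+1)}-v^{(k)})^2$. Hence

$$|e_k-U_k|\le C_1(G+\theta e_k),\qquad C_1=(\beta(1-\beta))^{-1/2}.$$

Take $\theta\le1/(4C_1)$. Then either $\theta e_k\le G$, or $e_k$ lies between $U_k/(1+2C_1\theta)$ and $U_k/(1-2C_1\theta)$. The conditional density $\varphi$ of $e_k$ satisfies $t\varphi(t)\le s_k/t$ for $t>0$. This interval therefore contributes at most $C\theta s_k$ to the conditional mean of $e_k$.

Since $h\alpha_k=1+(1/\beta-1)\mathbf 1_{\{\alpha_k=\alpha_{max}\}}$, we obtain

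$$h\,\mathbb E(v^{(k+1)}-v^{(k)}\mid\mathcal G_k)\le CG+\Big(\frac1\beta-1\Big)\theta s_k\Big(C\theta-\frac{\mathbf 1_{\{U_k=0\}}}{\sqrt{2\pi}}\Big).\tag{22}$$

The sequence $t_k=s_k\mathbf 1_{\{k<K\}}$ is nonincreasing, so

$$t_{k+1}\mathbf 1_{\{U_{k+1}=0\}}\ge t_k\mathbf 1_{\{e_k\le0\}}-(t_k-t_{k+1}).$$

Summing and using $U_0=0$ gives $\mathbb E\sum_kt_k\mathbf 1_{\{U_k=0\}}\ge\frac12\mathbb E\sum_kt_k$. For a small enough constant $\theta$, (22) then yields, with some $c_1>0$,

$$h\,\mathbb Ev^{(K)}\le\mathbb E\sum_{k<K}\Big(CG-\frac{c_1\sigma}{\sqrt{N_k}}\Big).$$

A term of this sum is positive only if $N_k>(c_1\sigma/(CG))^2$. Every term is therefore at most $C'G^3N_k/\sigma^2$. It follows that $\mathbb Ev^{(K)}\le C'G^3n/(h\sigma^2)\le D/4$ for small $c_0$. Jensen's inequality and (9) conclude the proof. □

**Proof of Theorem 4.** Let $\mu=8\epsilon/D^2\le L$, $x=(v,w)$ and $x^{(0)}=0$. Let $\xi=(\zeta,I)$ consist of a uniform sign and an independent uniform coordinate of $w$. Set

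$$f(x,\xi)=\frac\mu2(v-D)^2+\frac L2\|w\|^2+\sigma\zeta w_I.$$

Assumption 1 holds, $P^*=0$ and $F(x^{(0)})=4\epsilon$. For large $d$, the indices $I_1,\dots,I_n$ are distinct with probability at least $p_0$.

On this event, $e_k=g^{(k)}-\nabla F(x^{(k)})$ has squared norm $\sigma^2/N_k$ and is supported where $w^{(k)}$ vanishes. In particular, $\|g^{(k)}\|\ge\|\nabla F(x^{(k)})\|$ and

$$\|w^{(k+1)}\|^2\ge(1-2\alpha_kL)\|w^{(k)}\|^2+\alpha_k^2\sigma^2/N_k.$$

Multiply by $L/2$, sum over $k$, and apply (7):

$$\frac{L\sigma^2}2\sum_{k<K}\frac{\alpha_k^2}{N_k}\le F(x^{(K)})+\sum_{k<K}\alpha_k\|\nabla F(x^{(k)})\|^2\le\frac{4\epsilon+H}c.$$

A point with $F(x)\le\epsilon$ has $v\ge D/2$, so some iterate has $v\ge D/2$. Before the first such iterate, each step increases $v$ by an amount in $[0,\alpha_k\mu D]$. Hence $\sum_k\alpha_k\ge1/(2\mu)$. By Cauchy–Schwarz,

$$\frac{D^4}{256\,\epsilon^2}\le\Big(\sum_k\alpha_k\Big)^2\le n\sum_k\frac{\alpha_k^2}{N_k}\le\frac{2n(4\epsilon+H)}{cL\sigma^2}.\qquad\square$$

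## 5 Proof of the theorem for Section 3

**Proof of Theorem 5.** For the analysis, imagine that $g'$ is drawn in every trial. Let $e,\bar e,e'$ be the errors of $g,\bar g,g'$. Given the state at the start of the trial, they are successive martingale differences, each with second moment at most $\eta/a$. Write $s=\bar z-z$, so that $\bar y-x=\tau s$. Note also that $a\tau=\alpha$ and $a\ge\alpha$.

*The total weight of the trials.* We have $a=(\alpha+\sqrt{\alpha^2+4\alpha A})/2$. A failure multiplies the next value of $a$ by at most $2^{-1/2}$. After a success, the next value is $\alpha+\sqrt{\alpha^2+2a^2}\le(1+\sqrt3)a$. The first value is $\Gamma$, and the successes that do not end the run have total weight below $\Gamma$. Hence, on every run,

$$\sum_{\text{trials}}a\le\frac{\Gamma+(1+\sqrt3)\Gamma}{1-2^{-1/2}}\le13\,\Gamma.\tag{23}$$

*The number of trials.* If $\alpha\le\bar\alpha:=1/(8L)$, then

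$$(\bar g-g)^Ts\le\frac{L\alpha}a\|s\|^2+\|\bar e-e\|\|s\|\le\frac{\|s\|^2}{4a}+2a\|\bar e-e\|^2.$$

The last term has conditional mean at most $4\eta$. Such a trial therefore fails with conditional probability at most $1/4$.

A success increases $\sqrt A$ by at least $\sqrt\alpha/2$. So at most $S_0=1+8\sqrt{L\Gamma}$ successes have $\alpha>\bar\alpha/2$.

Among the first $t$ trials, let $S$ count the successes. Let $E_-$ and $E_+$ count the failures with $\alpha\le\bar\alpha$ and $\alpha>\bar\alpha$, respectively. A success at $\alpha=\Gamma$ ends the run, and every other success at $\alpha$ can be matched with a distinct earlier failure at $2\alpha$. Thus $S\le S_0+1+E_-$. Since $\mathbb EE_-\le\mathbb ES/3$, we obtain $\mathbb ES\le\frac32(S_0+1)$.

The number of failures at a value $\alpha$ exceeds the number of successes at $\alpha/2$ by at most one. Hence $E_+\le S+1+\max\{0,\log_2(8L\Gamma)\}$. Letting $t\to\infty$, the expected number of trials is $\mathcal O(1+\sqrt{L\Gamma})$, and the algorithm terminates almost surely.

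A trial uses at most $3(1+a\sigma^2/\eta)$ samples, so (23) gives the sample bound.

*The accuracy.* Consider a successful trial, and write $A^+=A+a$ and $z^+=\mathrm{prox}_{aR}(z-ag')$. Convexity gives

$$A^+F(\bar y)\le A^+F(x)+a\nabla F(\bar y)^Ts,$$

$$A^+F(x)\le AF(y)+aF(x^*)+a\nabla F(x)^T(z-x^*),$$

$$A^+R(\bar y)\le AR(y)+aR(\bar z).$$

Adding these inequalities and using (8),

$$\frac{A^+(P(\bar y)-P^*)-A(P(y)-P^*)}a\le\nabla F(x)^T(z-x^*)+g^Ts+R(\bar z)-R(x^*)+\frac{\|s\|^2}{4a}-\bar e^Ts+16\eta.\tag{24}$$

Apply Lemma 1a to $\bar z$ with $u=z^+$, and to $z^+$ with $u=x^*$. The sum of the two inequalities is

$$\begin{aligned}g^Ts+R(\bar z)-R(x^*)\le{}&-{g'}^T(z-x^*)+(e-e')^T(z^+-z)\\&+\frac{\|z-x^*\|^2-\|z^+-x^*\|^2-\|s\|^2-\|z^+-\bar z\|^2}{2a}.\end{aligned}$$

Insert this in (24), write $z^+-z=(z^+-\bar z)+s$, and apply Young's inequality twice. With $\Phi=A(P(y)-P^*)+\frac12\|z-x^*\|^2$, we get

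$$\Phi^+-\Phi\le-a\,{e'}^T(z-x^*)+16\eta a+\frac{a^2}2\|e-e'\|^2+a^2\|e-e'-\bar e\|^2.\tag{25}$$

A failed trial leaves $\Phi$ unchanged. Success is decided before $g'$ is drawn, so the first term of (25), multiplied by the indicator of success, has conditional mean zero. The other terms are nonnegative, and their conditional means total at most $20\eta a$.

By (23) and Fatou's lemma, the final value of $\Phi$ has expectation at most $D^2/2+260\,\eta\Gamma$. At termination $A\ge\Gamma$, and therefore

$$\mathbb E(P(y)-P^*)\le\frac{D^2}{2\Gamma}+260\,\eta=\epsilon.\qquad\square$$
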